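# The Oracle Property in GMM with a Known Link: Sharp Exponents for Dimension and Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caner and Zhang (2009) propose adaptive elastic net GMM for once differentiable moments with $p=n^\alpha$ parameters and any $\alpha<1$. We determine how much any procedure can achieve for the moments $z\{y-h(x'\beta)\}$. The link $h$ is known and has Hölder smoothness $s>1$, the data are sub-Gaussian with unknown law, identification is strong, and there are at most $n^\nu$ instruments, $\nu<1$. Up to factors $n^{o(1)}$, the minimax error for one coefficient and the smallest coefficient size that permits consistent selection are both
$$n^{-1/2}+(\sqrt p/n)^{s/2}+(p/n)^{(s+1)/2}.$$
The lower bounds hold, even with $z=x$, for every such link that has slope bounded away from zero and a power singularity of order $s$. For these links the oracle property is impossible when $\alpha>\min\{2-2/s,\ s/(s+1)\}$. Below this exponent it is attainable if the nonzero coefficients exceed $n^{-1/2+\varepsilon}$. Our estimator is not computationally practical.

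## 1 Model

The data are i.i.d. vectors $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$. Their law $P$ is unknown and may change with $n$. The true parameter $\beta_0\in B_p=[-K,K]^p$ solves
$$Eg_i(\beta_0)=0,\qquad g_i(\beta)=z_i\{y_i-h(x_i'\beta)\},\tag{1}$$
where $h$ is known. This is nonlinear instrumental variable regression. With $z=x$ it includes the score equations of a possibly misspecified generalized linear model.

Let $A=\{j:\beta_{j,0}\ne0\}$ and $\eta=\min_{j\in A}|\beta_{j,0}|$. An estimator has the *oracle property* if its support is $A$ with probability tending to one, and linear combinations of its nonzero part have the usual root-$n$ normal limit of GMM in the submodel $A$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A vector $x$ is $K$-sub-Gaussian if $E\exp\{(v'x)^2/K^2\}\le2$ for all unit $v$. Set
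$$G(\beta)=E[zh^{(1)}(x'\beta)x'],\qquad G=G(\beta_0),\qquad \Omega=Eg_i(\beta_0)g_i(\beta_0)'.$$
The weight $W$ is any given symmetric $q\times q$ matrix with eigenvalues in $[1/K,K]$. The constants $K,s,\alpha,\nu$ are fixed and known.

**Assumptions**

1. $p\le n^\alpha$ and $p\le q\le n^\nu$, where $0<\alpha\le\nu<1$.

2. Let $s>1$ and $\ell=\lceil s\rceil-1$. The derivatives $h^{(1)},\dots,h^{(\ell)}$ are bounded by $K$, and $|h^{(\ell)}(t)-h^{(\ell)}(\tilde t)|\le K|t-\tilde t|^{s-\ell}$.

3. The vectors $x$ and $z$ and the error $y-h(x'\beta_0)$ are $K$-sub-Gaussian.

4. $\|Eg_i(\beta)\|\ge\|\beta-\beta_0\|/K$ on $B_p$, and the singular values of $G$ are at least $1/K$.

5. (For lower bounds only.) $\inf_t h^{(1)}(t)>0$, and $h(t)=h_0(t)+c_0t_+^s+o(|t|^s)$ as $t\to0$, where $h_0$ is a polynomial, $c_0\neq0$ and $t_+=\max(t,0)$.

Assumption 5 says that the link is no smoother than Assumption 2 requires. For every $s>1$, both hold for $h(t)=t+c_0t_+^s\chi(t)$, with $\chi$ a smooth cutoff and $c_0$ small. For $s=2$ they hold for quadratic splines with positive slope, linear tails and a knot at zero.

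Our results are stated in terms of
$$\rho=\min\Big\{\frac12,\ \frac{s(2-\alpha)}4,\ \frac{(s+1)(1-\alpha)}2\Big\},\qquad \alpha_s=\min\Big\{2-\frac2s,\ \frac s{s+1}\Big\}.\tag{2}$$
Note that $\rho<1/2$ exactly when $\alpha>\alpha_s$. The two branches of $\alpha_s$ meet at $s=\sqrt2$.

Caner and Zhang (2009), who build on Zou and Zhang (2009), announce the oracle property in a framework that allows every $\alpha<1$. Their selection argument, through their bound (32), needs $\eta\gg\sqrt{p/n}$. In model (1), we show that the range of $\alpha$ must be cut at $\alpha_s$, while the requirement on $\eta$ can be relaxed to $n^{-\rho+o(1)}$ and no further.

For general estimating equations, plug-in estimators can break down when $p$ is of order $\sqrt n$ (Portnoy, 1988; Lin et al., 2024). Gauss and Nagler (2024) give a recent theory that includes penalties. With three derivatives, the jackknife reaches $\alpha<2/3$ (Lin et al., 2024).

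The closest sharp results concern the worst $s$-smooth functional of a $p$-dimensional parameter. There the rate is $n^{-1/2}+(p/n)^{s/2}$ and the critical exponent is $1-1/s$ (Nemirovski, 2000; Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). Model (1) has a different answer for every $s>1$:

| $s$ | $4/3$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|
| General functionals, $1-1/s$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ |
| Model (1), $\alpha_s$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ |

We determine exponents only. Subpolynomial factors and the boundary case $\alpha=\alpha_s$ are left open.

## 2 Lower Bounds

The first theorem applies to all procedures, including randomized ones.

**Theorem 1.** Fix a link satisfying Assumptions 2 and 5, and let $K$ be large enough, depending on $h$. Let $p=q=\lfloor n^\alpha\rfloor$ and $\varepsilon>0$. Consider the laws that satisfy (1), Assumptions 3–4 and $z=x$.

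(i). With the supremum over those laws whose coefficients all lie in $[1/2,3/2]$,
$$\liminf_{n}\ \inf_{\hat\beta_1}\ \sup_P\ P\big(|\hat\beta_1-\beta_{1,0}|>n^{-\rho-\varepsilon}\big)\ge1/2.$$

(ii). With the supremum over those laws that have $\eta\ge n^{-\rho-\varepsilon}$,
$$\liminf_{n}\ \inf_{\hat A}\ \sup_P\ P(\hat A\ne A)\ge1/2.$$

**Remarks.** When $\alpha>\alpha_s$, part (i) rules out root-$n$ consistency, although the support is known and all signals are strong. Since $\alpha_s\to0$ as $s\downarrow1$, continuous differentiability does not secure the oracle property for any $\alpha>0$, whatever the penalty or tuning.

The examples satisfy the regularity assumptions of Caner and Zhang (2009), with $W=I$ and a known unit ball as parameter space. Their uniform laws of large numbers, read with the norm outside the average, follow from (6) below. The examples satisfy only the unconditional restriction (1), and they put the index near the singularity of $h$ with positive probability. Additional restrictions on $P$ could change the answer.

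Design (b) below uses the chi-square mixture method for signal detection (Ingster and Suslina, 2003). Design (c) adapts the moment-matched hidden direction of Diakonikolas, Kane and Stewart (2017). Here that direction is the nuisance parameter itself.

**Proof of Theorem 1.** By shifting $y$ we may assume $h(0)=0$. Let $d=p-2$, $\kappa=n^{-\varepsilon/(s+2)}$ and $Z\sim N(0,1)$. Fix an integer $k_0\ge2$ with $k_0>\deg h_0$ and $d(4\kappa^2)^{k_0}\to0$.

Project $t_+^s$ on the polynomials of degree below $k_0$, in $L^2$ of the Gaussian measure restricted to $[-1,1]$. The residual is nonzero. Rescaling it and extending it by zero gives a function $\psi$ with
$$|\psi|\le1,\qquad E\psi(Z)Z^k=0\quad(0\le k<k_0),\qquad E\psi(Z)Z_+^s>0.$$

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, once for the whole sample. Write $x=(x_1,\xi',x_p)'$ with $\xi\in\mathbb R^d$. Each observation has one of three equally likely types. Signs and Gaussian vectors are independent unless stated otherwise.

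- Type 1: $x_1=x_p=0$, $y$ is a uniform sign, and $\xi=cyv+N(0,I_d)$.
- Type 2: $x_p=0$, $x_1$ and $y$ are uniform signs, and the joint law is given in the table.
- Type 3: $x=e_p$ and $y=h(\theta_3)$ plus a uniform sign. The number $\theta_3$ is chosen at the end.

| Design | Type 2 | Null | Alternative |
|---|---|---|---|
| (a) | $\xi=0$, $E[y\mid x_1]=\omega x_1$ | $c=\omega=0$ | $c=0$, $\omega=\kappa/\sqrt n$ |
| (b) | $\xi=1\{x_1=1\}N(0,I_d)$ | $c=0$ | $c=\kappa d^{1/4}/\sqrt n$ |
| (c) | $\xi\sim N(0,I_d)$, $E[x_1\mid\xi]=\omega\psi(v'\xi)$ | $c=\kappa\sqrt{d/n}$, $\omega=0$ | $c=\omega=\kappa\sqrt{d/n}$ |

We use (a), (b) or (c) according to which of the three terms defining $\rho$ is smallest. In particular, (b) is used only when $s<2$.

*The parameter.* Fix $v$. In each design $x$ is sub-Gaussian with an absolute constant, and $Exx'\succeq I/6$. In (c) this uses $E\psi(Z)Z=0$. So $\Psi(\theta)=Ex\{y-h(x'\theta)\}$ is Lipschitz and is minus the gradient of a strongly convex function:
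$$(\theta-\tilde\theta)'\{\Psi(\tilde\theta)-\Psi(\theta)\}\ge c_h\|\theta-\tilde\theta\|^2,\qquad c_h=\inf h^{(1)}/6.\tag{3}$$
Hence $\Psi$ has a unique zero $\theta$, and the inequalities of Assumption 4 hold. Negating the part of $\xi$ orthogonal to $v$ preserves the law. By uniqueness and the last equation, $\theta=(\theta_1,\theta_2v',\theta_3)'$.

Take $\tilde\theta=\theta_3e_p$ in (3) and in the Lipschitz bound. In (a), $\Psi(\tilde\theta)=\omega e_1/3$, which gives $\theta_1\asymp\omega$ and $|\theta_2|\le C\omega$. In (b) and (c), $\Psi(\tilde\theta)=(0,cv'/3,0)'$, which gives $\theta_2\asymp c$ and $|\theta_1|\le Cc$. Assumption 3 follows, uniformly in $\theta_3$.

Let $E_2$ denote expectation given type 2. In (b) and (c) the first equation is $E_2[x_1h(\theta_1x_1+\theta_2v'\xi)]=0$. Its derivative in $\theta_1$ lies between two positive constants, so
$$|\theta_1|\asymp|E_2[x_1h(\theta_2v'\xi)]|.$$
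In (b) the right side is $|Eh(\theta_2Z)|/2\asymp\theta_2^s$, by dominated convergence and $s<2$. In (c) it is $\omega|E\psi(Z)h(\theta_2Z)|\asymp\omega\theta_2^s$. Thus $\theta_1=0$ under the null, while under the alternative, for large $n$,
$$|\theta_1|\ge\kappa^{s+1}n^{-\rho}/C\ge3n^{-\rho-\varepsilon}.\tag{4}$$

*Indistinguishability.* We show that the two mixtures over $v$ have total variation distance tending to zero. Condition on the types, with counts $n_1,n_2,n_3$.

In (a), $1+\chi^2=(1+\omega^2)^{n_2}\to1$. In (b) only the type 1 vectors $y_i\xi_i\sim N(cv,I_d)$ are informative. With $\tilde v$ an independent copy of $v$,
$$1+\chi^2=E\exp(n_1c^2v'\tilde v)=\cosh(n_1c^2/d)^d\le\exp(\kappa^4/2)\to1.$$

In (c) the type 1 data have the same law under both hypotheses, so condition on them too. Let $v,\tilde v$ be independent draws from the resulting posterior, and put $S=v'\tilde v$. The null law of the type 2 data does not depend on $v$. Their likelihood ratio given $v$ is $\prod_i\{1+\omega x_{i1}\psi(v'\xi_i)\}$.

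The Hermite expansion of $\psi$ has no terms of degree below $k_0$, so $|E_\xi\psi(v'\xi)\psi(\tilde v'\xi)|\le|S|^{k_0}$. The conditional divergence therefore satisfies
$$1+E\chi^2\le E\exp(\kappa^2d|S|^{k_0}).$$
The posterior is a product measure. It depends on the data through $Y_j=\lambda\sqrt d\,v_j+N(0,1)$, where $\lambda=c\sqrt{n_1/d}\le\kappa$. After averaging over the type 1 data, $S$ is thus a mean of $d$ i.i.d. signs, with
$$0\le ES=E\tanh^2(\lambda Y_1)\le\lambda^2(1+\lambda^2)\le2\kappa^2.$$
Separating the cases $|S|\le4\kappa^2$ and $|S|>4\kappa^2$ gives $|S|^{k_0}\le(4\kappa^2)^{k_0}+4(S-ES)^2$. By Hoeffding's lemma, the moment generating function of $\sqrt d(S-ES)$ is at most that of $Z$. Hence
$$1+E\chi^2\le\exp\{d(4\kappa^2)^{k_0}\}\,(1-8\kappa^2)^{-1/2}\to1.$$
So in all three designs the sum of the two error probabilities of any test is at least $1-o(1)$.

*Rotation.* For orthogonal $O$, replacing $x$ by $Ox$ gives $\beta_0=O\theta$ and preserves the assumptions.

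For (i), take $\theta_3=\sqrt p$, $Oe_p=\mathbf 1/\sqrt p$ and $Oe_1=(e_1-\mathbf 1/p)/\sqrt{1-1/p}$. All coefficients are then $1+o(1)$, and $\beta_{1,0}=1+\theta_1\sqrt{1-1/p}$. By (4), an estimate with error at most $n^{-\rho-\varepsilon}$ identifies the hypothesis.

For (ii), take $\theta_3=\sqrt{p-1}$, $Oe_1=e_1$ and $Oe_p=(0,1,\dots,1)'/\sqrt{p-1}$. Then $\beta_{1,0}=\theta_1$ and the other coefficients are $1+o(1)$. So $\eta\ge n^{-\rho-\varepsilon}$ under both hypotheses, and $A$ identifies the hypothesis. Q.E.D.

## 3 Estimation

Define $H_0=(G'WG)^{-1}G'W$ and
$$r=n^{(\alpha-1)/2},\qquad \tau=n^{\alpha/4-1/2}.$$
When $p=n^\alpha$, these are $\sqrt{p/n}$ and $p^{1/4}/\sqrt n$.

**Theorem 2.** Under Assumptions 1–4 there are a randomized estimator $\hat\beta$ and a constant $C$ such that, uniformly over $P$ and unit vectors $v$,
$$v'(\hat\beta-\beta_0)=\frac1n\sum_{i=1}^nv'H_0g_i(\beta_0)+o_p(n^{-1/2})+O_p\big((\log n)^C(\tau^s+r^{s+1})\big).\tag{5}$$

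**Remarks.** The error is $O_p((\log n)^Cn^{-\rho})$, which matches Theorem 1(i). If $\alpha<\alpha_s$, the whole remainder is $o_p(n^{-1/2})$.

A Taylor expansion at a pilot estimate leaves a remainder of order $r^s$, and discarding it leads to the exponent $1-1/s$. We estimate this remainder. It is an average of ridge functions. Two independent sub-Gaussian directions have inner product of order at most $\sqrt p$, so the average can be resolved down to scale $\tau$. The main difficulty is that its argument is only defined implicitly. Step 4 deals with this through a bound on unbiased estimators that is preserved by the fixed point iteration.

Several ingredients are known. Approximation followed by unbiased estimation appears in Lepski, Nemirovski and Spokoiny (1999), and in Fourier form in Zhou and Li (2019). The Poisson product is a Monte Carlo device (Beskos et al., 2006), as is the random choice of a level (Rhee and Glynn, 2015). Step 2 is a minimum distance fit in the spirit of Yatracos (1985). Step 6 is the independent-copies construction of Koltchinskii and Li (2023); see Bonhomme et al. (2026) for related higher order corrections in moment models.

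**Proof of Theorem 2.** Constants depend only on $K,s,\alpha,\nu$, and $n$ is large. We write $a\lesssim b$ for $a\le(\log n)^Cb$. Let $\sigma=\min(s,2)$ and $m=\lfloor n/(\log n)^2\rfloor$, and let $P_m$ denote an average over a block of $m$ observations. We draw fresh observations from an infinite i.i.d. sequence, and count them in Step 7.

*Step 1: a pilot.* With probability tending to one, uniformly on $B_p$,
$$\begin{aligned}\|(P_m-E)g(\beta)\|&\lesssim\sqrt{q/n}\,(1+\|\beta-\beta_0\|),\\ \|(P_m-E)zh^{(1)}(x'\beta)x'\|&\lesssim\sqrt{q/n}.\end{aligned}\tag{6}$$
Indeed, in fixed unit directions the summands are sub-exponential, with norms at most $C(1+\|\beta-\beta_0\|)$ and $C$. Apply Bernstein's inequality on $1/4$-nets of the spheres and an $n^{-C}$-net of $B_p$, whose total log-cardinality is $O(q\log n)$. The bounds extend off the net because $h$ is Lipschitz, $h^{(1)}$ is Hölder, and $\max_i(\|x_i\|+\|z_i\|)\le n$ with probability tending to one. We also have $\|G(\beta)-G\|\le C\|\beta-\beta_0\|^{\sigma-1}$.

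On a first block, let $\check\beta$ minimize $\|P_mg(\beta)\|$ over $B_p$. Assumption 4 and (6) give $\|\check\beta-\beta_0\|\lesssim\sqrt{q/n}$. Replacing $G$ in $H_0$ by $P_mzh^{(1)}(x'\check\beta)x'$ gives a matrix $H_1$ with $\|H_1-H_0\|\to0$.

On a second block, repeat the minimization with the $p$ instruments $H_1z$, over $B_p\cap\{\|\beta-\check\beta\|\le1/\log n\}$. This convex set contains $\beta_0$, and $H_1G(\beta)\to I$ uniformly on it. So $\|EH_1g(\beta)\|\ge\|\beta-\beta_0\|/2$ there. Call the minimizer $\tilde\beta$, and set $H=\{P_mH_1zh^{(1)}(x'\tilde\beta)x'\}^{-1}H_1$. By (6) with $p$ in place of $q$,
$$\|\tilde\beta-\beta_0\|\lesssim r,\qquad\|HG(\tilde\beta)-I\|\lesssim r,\qquad\|H-H_0\|\to0.\tag{7}$$

Condition on these blocks and on (7). Put
$$\delta=\beta_0-\tilde\beta,\quad a=x'\tilde\beta,\quad w=Hz,\quad\gamma=w\{y-h(a)\},\quad\mu=E\gamma.$$
Both $x$ and $w$ are $K_1$-sub-Gaussian for a constant $K_1$. Also $\|\mu\|\lesssim r$ and $\|E\gamma\gamma'\|\le C$. With $e_a(t)=h(a+t)-\sum_{k=0}^\ell h^{(k)}(a)t^k/k!$, condition (1) gives
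$$\delta=\mu+\Pi(\delta)-E[we_a(x'\delta)],\qquad\Pi(b)=b-\sum_{k=1}^\ell\frac{E[wh^{(k)}(a)(x'b)^k]}{k!}.\tag{8}$$
Here $\Pi(0)=0$. By (7) and Hölder's inequality, $\Pi$ has Lipschitz constant $\lesssim r$ on any ball about zero of radius $\lesssim r$.

*Step 2: replacing the remainder by a known function.* Choose $\bar r=r(\log n)^{C}$ so that $\|\delta\|\le\bar r/\log n$. Let $f_a(t)=e_a(t)\chi(t/\bar r)$, where $\chi$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Since $|e_a^{(k)}(t)|\le C|t|^{s-k}$ for $k\le\ell$, rescaling shows that $\|f_a\|_\infty\le C\bar r^s$ and that $f_a^{(\ell)}$ is Hölder of order $s-\ell$ with constant $C$. By the sub-Gaussian tail of $x'\delta$, replacing $e_a$ by $f_a$ changes (8) by at most $1/n$.

Let $\phi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $\phi_t(\cdot)=t\phi(t\,\cdot)$. Since $\phi$ integrates to one and its higher moments vanish, Taylor's theorem gives $\|f_a*\phi_t-f_a\|_\infty\le Ct^{-s}$.

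Set $t_j=2^j/\bar r$, and let $T=t_J$ be the largest of these not exceeding $1/\{\tau(\log n)^2\}$. Then $0\le J\le C\log n$. Decompose
$$F_a=f_a*\phi_T=\sum_{j=0}^Jf_{a,j},\qquad f_{a,0}=f_a*\phi_{t_0},\quad f_{a,j}=f_a*(\phi_{t_j}-\phi_{t_{j-1}}).$$
A bounded function with spectrum in $[-t,t]$ satisfies Bernstein's inequality $\|f^{(1)}\|_\infty\le t\|f\|_\infty$. Hence, with $C$ independent of $a,j,k$,
$$\|f_{a,j}^{(k)}\|_\infty\le Ct_j^{k-s}\qquad(k\ge0).\tag{9}$$
We obtain $\|F_a-f_a\|_\infty\lesssim\tau^s$ and
$$\|F_a\|_\infty\le C\bar r^s,\quad\|F_a^{(1)}\|_\infty\le C\bar r^{s-1},\quad\|F_a^{(k)}\|_\infty\le C(J+1)T^{k-\sigma}\ \ (k\ge2).\tag{10}$$

For a law $Q$ of $(a,x,w)$, let $R_Q(b)=E_Q[wF_a(x'b)]$. The summand is $C\bar r^s$-sub-Gaussian. On a third block, the net argument for (6) therefore gives, with probability tending to one,
$$\sup_{\|b\|\le1}\|P_mwF_a(x'b)-R_P(b)\|\lesssim r^{s+1}.$$
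Consider the finitely supported laws under which $x$ and $w$ are $K_1$-sub-Gaussian. Choose one, $Q$, that minimizes the same distance within $1/n$, with $R_Q$ in place of $R_P$. The choice can be made measurably from a countable subfamily, because the continuous functions on the unit ball form a separable space.

Take conditional expectations of $(a,x,w)$ under $P$ over increasing finite partitions that generate the Borel sets. Their laws are admissible by Jensen's inequality. Their functions $R$ converge to $R_P$ uniformly on the ball, since $F_a(t)$ is bounded, Lipschitz in $t$, and continuous in $a$ uniformly in $t$. So the chosen $R_Q$ is within $\lesssim r^{s+1}+1/n$ of $R_P$ there.

Condition on this block too, and write $R=R_Q$. We have shown that
$$\|\delta-\mu-\Pi(\delta)+R(\delta)\|\lesssim\Delta,\qquad\Delta=\tau^s+r^{s+1}+1/n.$$
By (10), $\|R\|\lesssim r^s$ and $\|\nabla R\|\lesssim r^{s-1}$ everywhere. Fix a constant integer $L$ with $\sup\|\nabla R\|^L\le1/n$, and define
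$$b_0=\mu,\qquad b_{l+1}=\mu-R(b_l),\qquad b_*=b_L.$$
Then $\|b_*\|\lesssim r$ and $\|b_*-\mu+R(b_*)\|\le1/n$. Subtracting the two approximate equations gives $\|\delta-b_*\|\lesssim r^2+\Delta$. Hence $\|R(\delta)-R(b_*)\|\lesssim\Delta$, and
$$\|\delta-b_*-\Pi(\delta)\|\lesssim\Delta.\tag{11}$$

*Step 3: Poisson products.* For a random vector $Y\in\mathbb R^p$ put $|Y|_*=\|EYY'\|_F^{1/2}$. This is a seminorm, being the supremum of $(EY'SY)^{1/2}$ over positive semidefinite $S$ with $\|S\|_F\le1$. For unit $v$ and a fixed matrix $\Gamma$,
$$E(v'Y)^2\le|Y|_*^2,\qquad E\|Y\|^2\le\sqrt p\,|Y|_*^2,\qquad|\Gamma Y|_*\le\|\Gamma\|\,|Y|_*.$$

For independent $K_1$-sub-Gaussian vectors $x,\tilde x$ and any matrix $M$,
$$\|x'M\tilde x\|_{L^k}\le Ck\|M\|_F\qquad(k\ge1).\tag{12}$$
This follows by Gaussian comparison (Vershynin, 2018, Section 6.2). Multiplying the vectors by independent signs, we may assume that they are symmetric. Their moment generating functions are then at most that of $N(0,C^2I)$. Using this twice gives $Ee^{tx'M\tilde x}\le\det(I-C^4t^2M'M)^{-1/2}\le2$ for $|t|\le1/(2C^2\|M\|_F)$, which implies (12).

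Let tildes denote an independent draw from $Q$. For any scalar function $\Lambda$ of the two draws, Cauchy–Schwarz and (12) give
$$\|E_{Q\otimes Q}[w\tilde w'\Lambda]\|_F=\sup_{\|S\|_F=1}E_{Q\otimes Q}[(w'S\tilde w)\Lambda]\le C\|\Lambda\|_{L^2}.\tag{13}$$

Now let $V_1,V_2,\dots$ be i.i.d. with mean $b$ and second moment matrix $M$. Let $N$ be an independent Poisson variable with mean $\lambda$, and put $\bar V=\lambda^{-1}\sum_{l\le N}V_l$. For a real function $f(t)=\int\hat f(\omega)e^{i\omega t}d\omega$, with $\hat f$ continuous and compactly supported, define the real random variable
$$f[x]=\int\hat f(\omega)\prod_{l\le N}\Big(1+\frac{i\omega x'V_l}\lambda\Big)d\omega.$$
Conditioning on $N$ gives $E\prod_l\varphi(V_l)=e^{\lambda(E\varphi-1)}$ and $E[\bar V\prod_l\varphi(V_l)]=E[V\varphi(V)]e^{\lambda(E\varphi-1)}$. Apply these with $\varphi$ equal to one factor above, or to a product of two. For fixed $x,\tilde x$ we obtain $\operatorname{Var}\bar V=M/\lambda$ and
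$$\begin{gathered}Ef[x]=f(x'b),\qquad\operatorname{Cov}(\bar V,f[x])=f^{(1)}(x'b)Mx/\lambda,\\ Ef[x]\tilde f[\tilde x]=\sum_{k\ge0}\frac{(x'M\tilde x/\lambda)^k}{k!}f^{(k)}(x'b)\tilde f^{(k)}(\tilde x'b).\end{gathered}\tag{14}$$
Fubini's theorem applies because each product has second absolute moment $\exp(\omega^2x'Mx/\lambda)$.

For a family $u_a$ of such functions, $E_Q\{wu_a[x]\}$ is a finite sum with mean $E_Q[wu_a(x'b)]$. By (14) its second moment matrix is $\sum_{k\ge0}S_k$, where
$$S_k=E_{Q\otimes Q}\Big[w\tilde w'\frac{(x'M\tilde x/\lambda)^k}{k!}u_a^{(k)}(x'b)u_{\tilde a}^{(k)}(\tilde x'b)\Big].$$
From (12), (13) and $k^k\le e^kk!$, there is a constant $C_1$ with
$$\|S_k\|_F\le C\sup_a\|u_a^{(k)}\|_\infty^2\,(C_1\|M\|_F/\lambda)^k.\tag{15}$$

*Step 4: an unbiased estimator of $b_*$ from two observations on average.* Choose $D=Cn^{\alpha/2}$ with $|\gamma|_*^2\le D/4$. We claim that each $b_l$ has an unbiased estimator $V$ with $|V|_*^2\le D$ that reads at most two observations in expectation. The number it reads will depend only on auxiliary randomization.

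For $l=0$, take $\gamma$ at one fresh observation. Suppose the claim holds for $b_l$. Define
$$\pi_j=t_j^{-s-1}/D,\qquad\lambda_j=2C_1Dt_j^2,\qquad0\le j\le J.$$
The $\pi_j$ sum to less than one. With probability $\pi_j$, set $\tilde R=\pi_j^{-1}E_Q\{wf_{a,j}[x]\}$, using intensity $\lambda_j$ and independent copies of the estimator of $b_l$. With the remaining probability set $\tilde R=0$.

Then $E\tilde R=R(b_l)$. By (9) and (15),
$$|\tilde R|_*^2\le C\sum_j\pi_j^{-1}t_j^{-2s}\sum_{k\ge0}2^{-k}\le CD\sum_jt_j^{1-s}.$$
The expected number of observations read by $\tilde R$ is at most $2\sum_j\pi_j\lambda_j=4C_1\sum_jt_j^{1-s}$. Because $s>1$, we have $\sum_jt_j^{1-s}\le C\bar r^{s-1}\to0$. So $\gamma-\tilde R$, with a fresh $\gamma$, proves the claim for $b_{l+1}$.

*Step 5: reducing the variance.* Apply Step 3 to this estimator of $b_*$, with $\lambda=m$. Note that $D/m\lesssim\tau^2$ and $DT^2/m\to0$. Define
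$$\hat R=E_Q\{wF_a[x]\},\qquad\hat\Gamma=E_Q\{wF_a^{(1)}[x]x'\}.$$
These are unbiased for $R(b_*)$ and $\Gamma=\nabla R(b_*)$.

Compute $\hat R$ and $\bar V$ from the same Poisson sample, and put $\zeta=\hat R-R(b_*)-\Gamma(\bar V-b_*)$. By (14), $S_0=R(b_*)R(b_*)'$, $S_1=\Gamma M\Gamma'/m$ and $\operatorname{Cov}(\hat R,\bar V)=\Gamma M/m$. Therefore $E\zeta\zeta'=\sum_{k\ge2}S_k$. By (10) and (15), $|\zeta|_*\lesssim\tau^\sigma$.

If $Y$ is independent of $\hat\Gamma$, the second moment matrix of $(\hat\Gamma-\Gamma)Y$ is
$$E_{Q\otimes Q}\Big[w\tilde w'\,\{x'E(YY')\tilde x\}\sum_{k\ge1}\frac{(x'M\tilde x/m)^k}{k!}F_a^{(k+1)}(x'b_*)F_{\tilde a}^{(k+1)}(\tilde x'b_*)\Big].$$
By (13), Cauchy–Schwarz, (12) and (10), its Frobenius norm is at most $C|Y|_*^2(J+1)^2T^{2-2\sigma}\sum_{k\ge1}(CDT^2/m)^k$. That is,
$$|(\hat\Gamma-\Gamma)Y|_*\lesssim\tau^{\sigma-1}|Y|_*.\tag{16}$$

Let $\hat\mu$ be the average of $\gamma$ over at least $m$ fresh observations, and let $\hat\Gamma_1,\dots,\hat\Gamma_L$ be fresh copies of $\hat\Gamma$. Set
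$$Y=\hat\mu-\hat R-\bar V,\qquad U=\bar V+\sum_{k=0}^L(-1)^k\hat\Gamma_k\cdots\hat\Gamma_1Y.$$
We can write
$$Y=(\hat\mu-\mu)-\zeta-(I+\Gamma)(\bar V-b_*)+\{\mu-R(b_*)-b_*\}.$$
Hence $\|EY\|\le1/n$ and $|Y|_*\lesssim\tau$. By (16) and telescoping, replacing every $\hat\Gamma_k$ by $\Gamma$ changes $U$ by $\lesssim\tau^\sigma$ in $|\cdot|_*$. Also $\sum_{k\le L}(-\Gamma)^k$ is within $1/n$ of $(I+\Gamma)^{-1}$, so the terms in $\bar V-b_*$ cancel to that accuracy. Since $1/n\le\tau^\sigma$,
$$\|EU-b_*\|\le2/n,\qquad|U-b_*-(I+\Gamma)^{-1}(\hat\mu-\mu)|_*\lesssim\tau^\sigma.\tag{17}$$
Put $\kappa^2=1/n+\tau^{2\sigma}$. Using $\sqrt p\,\tau^2\le r^2$, we get
$$\|\operatorname{Var}U\|\lesssim\kappa^2,\qquad E\|U\|^2\lesssim r^2.\tag{18}$$

*Step 6: the polynomial part.* Let $U_0=U$. Given $U_l$, take independent copies $Y_1,\dots,Y_\ell$ of it, a fresh block and a fresh $U$. Define
$$U_{l+1}=U+\hat\Pi,\qquad\hat\Pi=Y_1-\sum_{k=1}^\ell\frac1{k!}P_m\Big[wh^{(k)}(a)\prod_{i=1}^kx'Y_i\Big].$$
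Then $EU_{l+1}=EU+\Pi(EU_l)$. By (11), (17) and induction, $\|EU_l-\delta\|\lesssim r^{l+2}+\Delta$. Since $\ell+2\ge s+1$, we get $\|EU_\ell-\delta\|\lesssim\Delta$.

Suppose $U_l$ satisfies (18). Given the $Y_i$, the variance of $v'\hat\Pi$ is at most $Cm^{-1}\sum_k\prod_{i\le k}\|Y_i\|^2$, whose expectation is $\lesssim r^2/n$. The conditional mean is a linear form in $Y_1$ of norm $\lesssim r$, by (7), plus $k$-linear forms of norm at most $C$ for $2\le k\le\ell$. By the Efron–Stein inequality, each of the latter has variance $\lesssim r^{2(k-1)}\kappa^2$. Consequently
$$\|\operatorname{Var}\hat\Pi\|\lesssim r^2\kappa^2,\qquad E\|\hat\Pi\|^2\lesssim pr^2/n+r^4\lesssim r^4.\tag{19}$$
So $U_{l+1}$ satisfies (18) as well.

*Step 7: the estimator.* Set $\hat\beta=\tilde\beta+U_\ell$. In the last fresh copy of $U$, compute $\hat\mu$ from $n-\lceil n/\log n\rceil$ observations. All other parts together read at most $Cm$ observations in expectation, because $L$ and $\ell$ are constants. By Markov's inequality the remaining $\lceil n/\log n\rceil$ observations suffice with probability tending to one. If they do not, or if a required inverse does not exist, return zero.

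By (17) and Step 6, the difference between $v'(\hat\beta-\beta_0)$ and $v'(\hat\mu-\mu)$ has, in the infinite-sequence construction, conditional $L^2$ norm
$$\lesssim r^{s-1}n^{-1/2}+\tau^\sigma+r\kappa+\Delta.$$
Here $\tau^\sigma\le\tau^s+\tau^2$ and $\tau^2=rn^{-1/2}$, so this fits the remainder in (5).

Finally, $\hat\mu-\mu$ is the average of $Hg_i(\beta_0)$ plus the centered average of $w\{h(x'\beta_0)-h(a)\}$. The latter has variance $\lesssim r^2/n$ in each direction. Replacing $H$ by $H_0$, and this subsample by the full sample, costs $o_p(n^{-1/2})$. Q.E.D.

## 4 Model Selection

Let $G_A$ consist of the columns of $G$ in $A$. Put $H_A=(G_A'WG_A)^{-1}G_A'W$ and $\Sigma_A=H_A\Omega H_A'$, the usual GMM covariance in the true submodel.

**Theorem 3.** Fix $\varepsilon>0$. Let Assumptions 1–4 hold with $\eta\ge n^{-\rho+\varepsilon}$.

(i). There is a selector $\hat A$ with $P(\hat A=A)\to1$, uniformly over these laws.

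(ii). Suppose additionally that $|A|\le n^{\alpha_A}$ for a given $\alpha_A<\alpha_s$. Then there is an estimator $\hat\beta$ whose support is $A$ with probability tending to one, and
$$\frac{\sqrt n\,v'(\hat\beta_A-\beta_{A,0})}{(v'\Sigma_Av)^{1/2}}\xrightarrow{d}N(0,1)$$
along every sequence of such laws and unit vectors $v$ with $v'\Sigma_Av$ bounded away from zero.

**Remarks.** By Theorem 1, neither $\rho$ nor $\alpha_s$ can be increased in this statement. Part (i) needs no sparsity. It improves on the requirement $\eta\gg\sqrt{p/n}$ by a power of $n$, because $\rho>(1-\alpha)/2$. As $s\downarrow1$, the exponent of the signal threshold tends to that of $p^{1/4}/\sqrt n+p/n$.

In part (ii), only the number of nonzero coefficients has to stay below $n^{\alpha_s}$. The numbers of candidate regressors and of instruments may grow like any power of $n$ below one.

**Proof of Theorem 3(i).** Take $k=2\lceil\log n\rceil+1$ disjoint blocks of $\lfloor n/(\log n)^2\rfloor$ observations. Assumption 1 holds on each block with exponents arbitrarily close to $\alpha$ and $\nu$. By Theorem 2 and the continuity of $\rho$, each coordinate of each block estimate has error at most $n^{-\rho+\varepsilon/2}$, except with probability at most some $\pi_n\to0$.

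Take coordinatewise medians. The probability that some median has a larger error is at most $p\,2^k\pi_n^{k/2}\to0$. Let $\hat A$ contain the coordinates whose median exceeds $n^{-\rho+\varepsilon}/2$ in absolute value. Then $\hat A=A$ with probability tending to one. Q.E.D.

**Proof of Theorem 3(ii).** Part (i) used $o(n)$ observations. Apply Theorem 2 to the rest, with regressors $x_{\hat A}$ and all $q$ instruments, and set the other coefficients to zero. Replace any selected coefficient that is exactly zero by $1/n$. This changes a unit linear combination by at most $\sqrt p/n=o(n^{-1/2})$.

On $\{\hat A=A\}$ the submodel satisfies Assumptions 1–4 with a dimension exponent below $\alpha_s$. So (5) gives
$$\sqrt n\,v'(\hat\beta_A-\beta_{A,0})=n^{-1/2}\sum_{i=1}^nv'H_Ag_i(\beta_0)+o_p(1).$$
The summands are i.i.d. with mean zero, variance $v'\Sigma_Av$ and bounded third absolute moments. Lyapunov's central limit theorem completes the proof. Q.E.D.
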